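# TAIL: Truncation-Aware Incremental Lists and the Price of Ordering In-Context Exemplars

Claude

*Autonomous unpublished manuscript*

## Abstract

An exemplar retriever for in-context learning returns a ranked list, and the context window decides where the list is cut. How good can one ranking be at every cutoff? We answer this question for the kernel ridge error used by the KITE retriever, with regularizer $\beta$. KITE's greedy order can lose a factor $\Omega(1/\beta)$ against the best subset of the same size, for every diversity weight. We prove that the worst-case loss of the best ranking is $\Theta(\beta^{-2/3})$. We then let the ranking use $c$ times as many exemplars as the subset it is compared with. The optimal loss follows an infinite staircase. It is $\Theta(\beta^{-1/2})$ for $c$ between $1$ and the golden ratio, and $\Theta(\beta^{-1/3})$ between the golden ratio and $2$. It then passes through every $\Theta(\beta^{-1/m})$, and disappears at $c=4$. The upper bounds are dimension-free and come from polynomial-time procedures that merge prompts chosen separately for each budget.

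## 1 Introduction

In-context learning adapts a language model by placing a few labeled examples in its prompt. Singh et al. (2025) choose these examples to reduce the uncertainty of a kernel ridge predictor at the user's query. Their method, KITE, adds examples greedily by a score that combines relevance and diversity.

Their theory concerns one known budget. Their experiments list the examples in acquisition order, use several budgets, and truncate long prompts to fit the context window. The object in use is therefore a ranking, any prefix of which may become the prompt. Optimal subsets of different sizes need not be nested, so this raises a question that remains even with unlimited computation: *"How much accuracy must be given up so that a single ranking serves every cutoff?"* We call this loss the **price of truncation**.

One might expect the price to be of order $1/\beta$. That is the tight guarantee for greedy design (Mussmann, 2026), and deleting one exemplar can raise the error by that factor. We show that the price is $\Theta(\beta^{-2/3})$ (Theorem 1). The reason is that very large drops in the optimal error must occur at widely separated budgets, which leaves a ranking room to prepare for each one.

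A second question follows: *"How much of the loss does a longer context recover?"* As the permitted lengthening grows from $1$ to $4$, the exponent of $1/\beta$ falls through $1/2,1/3,1/4,\dots$ in discrete steps. We identify the location of every step (Theorem 2).

### 1.1 Related Work

**Variance-based selection.** KITE's relevance objective is Bayesian $c$-optimal design, also used for test-time fine-tuning by Hübotter et al. (2024). Dereziński et al. (2019) give near-optimal designs for a single budget that is large compared with the effective dimension. The best dimension-free guarantee we know that holds at all budgets at once is due to Mussmann (2026). For the trace objective, he shows that greedy selection has risk ratio at most $h_{\max}+1.582$ and that this is tight up to a constant. Here $h_{\max}$ is the largest initial leverage score, which corresponds to $1/\beta$. Our Proposition 1 adapts the learning traps of Liang and Mu (2018) to KITE's combined score.

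**Incremental optimization.** Rankings that are competitive at every cardinality were studied by Bernstein et al. (2022). For submodular objectives, Bienkowski et al. (2026) improve on the greedy constant. As in those works, we measure the loss caused by nesting, separately from the difficulty of optimizing for one budget. Disser and Weckbecker (2025) treat a broad class of objectives, with a ratio inversely proportional to an accountability parameter. For the reciprocal of our error that parameter can be of order $\beta$, so their approach does not go below order $1/\beta$.

**Online bidding.** Chrobak et al. (2008) relate nested solutions with extra capacity to online bidding. From them we take the doubling list, the threshold $4$, and the use of disjoint all-or-nothing groups in lower bounds. The bidding constants $c_m$ below also appear in recent work on multislope ski rental (arXiv:2612.13287), and we claim no novelty for their elementary properties. Our contribution is the exponent $2/3$ and the trade-off below $c=4$.

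## 2 Problem Formulation

Let $\mathcal X$ be a bank of $n$ examples, and let $k$ be a positive semi-definite kernel with feature map $\phi$ and $k(x,x)\le1$ on $\mathcal X$. This covers the Gaussian, Laplacian and Matérn kernels, and the linear kernel on normalized embeddings. Fix a query $z$ with $k(z,z)>0$ and a regularizer $0<\beta\le1$. Throughout,
$$\rho=1+2/\beta .$$

The error of a subset $S$ is
$$v(S)=k(z,z)-\mathbf k_S(z)^\top(\mathbf K_S+\beta \mathbf I)^{-1}\mathbf k_S(z)=\beta\,\phi(z)^\top \mathbf V_S^{-1}\phi(z),\tag{1}$$
where $\mathbf K_S$ is the Gram matrix, $\mathbf k_S(z)=(k(x,z))_{x\in S}$, and $\mathbf V_S=\beta\mathbf I+\sum_{x\in S}\phi(x)\phi(x)^\top$. In the notation of Singh et al., $v(S)=k_S(z,z)=-\beta f_z(S)$, where $k_S$ is the kernel conditioned on $S$. The function $v$ is positive and nonincreasing in $S$.

Write $v_r^*=\min_{|S|\le r}v(S)$. For a ranking $\pi$ of $\mathcal X$, let $\pi[t]$ be the set of its first $\min(\lfloor t\rfloor,n)$ entries.

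**Definition 1 (Price of truncation).** For a slack $c\ge1$,
$$\Pi_c(\beta)=\sup_{\mathcal X,k,z}\ \min_\pi\ \max_{r\in\{1,\dots,n\}}\ \frac{v(\pi[cr])}{v_r^*}.$$

The case $c=1$ compares prompts of equal length. Taking $r=n$ shows that $\Pi_c\ge1$.

## 3 Algorithm Design

Our procedures take prompts $B_1,\dots,B_n$ with $|B_r|\le r$, produced by any retriever, and return one ranking that competes with all of them. Choosing the $B_r$ to be optimal gives bounds on $\Pi_c$. Running times count arithmetic operations. All proofs are in Appendix A.

### 3.1 Problem Reformulation

We first bound the cost of using only part of a prompt.

**Lemma 1 (Thinning).** *Let $|A|=R\ge2$ and $a_1,\dots,a_R\ge0$. In polynomial time one can find an ordering $\sigma$ of $A$ with*
$$\sum_{i=1}^R a_i\,v(\sigma[i])\le v(A)\sum_{i=1}^R a_i\Big(1+\rho\,\frac{R-i}{i}\Big).$$

We work with *lists*, which may contain repeats and *blanks* (dummy examples with feature vector zero). To turn a list into a ranking, delete the blanks and later repeats, and append any unused examples. This never increases the error of the set formed by the first $t$ entries.

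**Lemma 2 (Controlled growth).** *From $B_1,\dots,B_n$ one can construct in polynomial time sets $A_t=A_{\lfloor t\rfloor}$ for real $t\ge0$, padded with blanks to size $\lfloor t\rfloor$, with the following properties. The precision $p_t=1/v(A_t)$ is nondecreasing, is constant for $t\ge n$, and satisfies $p_r\ge1/v(B_r)$. Moreover,*
$$p_s\le\rho\,\frac st\,p_t\qquad\text{whenever } 0<t\le s \text{ and either } t\in\mathbb N \text{ or } t<1.\tag{2}$$

It now suffices to build a list whose prefixes compete with the numbers $p_r$.

### 3.2 Ranking Algorithm

**Ranking without slack.** The doubling list $A_1,A_2,A_4,\dots$ works wherever the precision grows moderately. Before a steep rise, TAIL stops doubling early and starts a prompt located inside the rise.

> **Algorithm 1: Truncation-Aware Incremental List (TAIL)**
>
> 1. Compute $A_t$ and $p_t$ by Lemma 2. Let $h$ be the integer with $16\rho^{1/3}\le2^h<32\rho^{1/3}$, and set $\alpha=\sqrt{2^{h+4}\rho}$.
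> 2. Form the list whose $j$-th segment is $A_{2^j}$, for $j\in\mathbb Z$. Segments with $j<0$ are empty.
> 3. Call $j$ *steep* if $p_{2^{j+2}}>\alpha p_{2^j}$. Call it *leading* if $j$ is steep and $j-1$ is not.
> 4. For each leading $j$, set $t=2^{j-h}$ and let $s$ be the least integer with $p_s>\alpha p_t$.
>    - If $t<1$, set $R=s$ and order $A_R$ arbitrarily.
>    - Otherwise set $W=2t$, take the least integer $q\ge0$ with $p_{s+(q+1)W}\le2p_{s+qW}$, and set $R=s+qW$. Order $A_R$ by Lemma 1, with $a_{R-lW}=2^{2-l}$ for $l=1,\dots,q+1$ and all other weights zero.
>    - Replace segments $j-h+1,\dots,j+2$ by $A_R$.
> 5. Convert the first $n$ entries into a ranking $\pi$.

**Theorem 1 (Price of truncation).** *TAIL runs in polynomial time and satisfies $v(\pi[r])\le23\rho^{2/3}\,v(B_r)$ for every $r$. The exponent is optimal:*
$$\tfrac15\,\beta^{-2/3}\ \le\ \Pi_1(\beta)\ \le\ 23\,(1+2/\beta)^{2/3}.$$

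To see where the exponent comes from, suppose $W$ slots are spent before starting a prompt of size $s$. Arriving late costs a factor of about $\rho W/s$, by Lemma 1. Between the two sizes, the optimal precision rises by at most $\rho s/W$, and a well-placed prompt splits this rise into two equal factors. Balancing $\rho W/s$ against $\sqrt{\rho s/W}$ gives $\rho^{2/3}$.

**Ranking with slack.** When $c>1$, a small delay is free. What matters is how many prompts of comparable size can all be finished on time.

**Definition 2 (Bidding constants).** A *bidding sequence* for a finite set $U\subset(0,\infty)$ is an increasing sequence in $U$ that ends at $\max U$. Against a threshold $u\in U$, it pays the sum of its terms up to and including the first that is at least $u$. Let $\mathrm{OB}(U)$ be the minimum over sequences of $\max_{u\in U}\text{payment}(u)/u$, and put $c_m=\sup_{|U|=m}\mathrm{OB}(U)$.

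**Lemma 3 (Thresholds).** *The sequence $c_m$ increases strictly to $4$, with $c_1=1$, $c_2=(1+\sqrt5)/2$ and $c_3=2$.*

**Theorem 2 (Staircase law).** *Let $m\ge2$ and $c_{m-1}<c<c_m$, and put $G=\max\{5,\lceil5/(c-c_{m-1})\rceil\}$. There is a constant $\kappa_c>0$ such that, for all $\beta\in(0,1]$,*
$$\kappa_c\,\beta^{-1/m}\ \le\ \Pi_c(\beta)\ \le\ G^{1+1/m}(1+2/\beta)^{1/m}.$$
*For fixed $c$, the upper bound is achieved in polynomial time against any given $B_1,\dots,B_n$. For $c\ge4$, $\Pi_c(\beta)=1$.*

| Slack | Price of truncation as $\beta\to0$ |
|---|---|
| $c=1$ | $\Theta(\beta^{-2/3})$ |
| $1<c<(1+\sqrt5)/2$ | $\Theta(\beta^{-1/2})$ |
| $(1+\sqrt5)/2<c<2$ | $\Theta(\beta^{-1/3})$ |
| $c_{m-1}<c<c_m$ | $\Theta(\beta^{-1/m})$ |
| $c\ge4$ | $1$ |

**Sharing a ranking across queries.** The proofs of Lemmas 1 and 2 apply term by term to a sum of errors over several queries. Both upper bounds therefore also hold for Bayesian A- and V-optimal design.

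## 4 Worst-Case Banks

**Construction.** Our lower bounds use the linear kernel and the query $z=e_0$. A *block* of size $r\ge2$ and weight $d\in(0,1/2]$ consists of the unit vectors $\sqrt d\,e_0+u_i$ for $i=1,\dots,r$. The $u_i$ are the vertices of a centered regular simplex orthogonal to $e_0$:
$$\|u_i\|^2=1-d,\qquad \langle u_i,u_j\rangle=-\frac{1-d}{r-1}\quad(i\ne j).$$
The simplices of different blocks lie in mutually orthogonal subspaces. The nuisance components $u_i$ cancel only when a whole block is selected.

**Lemma 4 (Block precision).** *In such a bank, $1/v(S)$ equals $1$ plus one contribution from each block. A complete block contributes $dr/\beta$. A block with $s<r$ selected members contributes at most $s(r-1)/(r-s)$.*

**Randomized rankings.** The proofs show that every ranking fails at one of $2$ fixed budgets (Theorem 1) or one of $m$ fixed budgets (Theorem 2). Hence the lower bounds also hold for the expected error of a random ranking, after division by $2$ or $m$.

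**Comparison with KITE.** KITE repeatedly selects the example maximizing
$$\frac{k_S(z,x)^2}{\beta+k_S(x,x)}+\lambda\log\big(\beta+k_S(x,x)\big).$$
Neither the diversity weight $\lambda$ nor constant slack brings its loss below order $1/\beta$.

**Proposition 1 (Acquisition order).** *For every $c\ge1$ there is a bank on which, for all $\lambda\ge0$, KITE's order $\pi$ satisfies $v(\pi[2c])/v_2^*\ge1/((2+4c)\beta)$.*

## 5 Conclusion

Requiring one ranking to serve all context lengths costs a factor $\Theta(\beta^{-2/3})$ in kernel ridge error in the worst case. This is polynomially less than the loss of the greedy order. Extra context lowers the exponent in steps located at the online bidding constants.

## Limitations

Our results concern the surrogate error (1). A ranking only determines which exemplars survive truncation, and we make no claim about language model accuracy or positional effects. The procedures merge given prompts efficiently, but competing with the true optima requires a fixed-budget solver.

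The constants are not optimized. The upper bound in Theorem 1 falls below $1/\beta$ only when $\beta$ is below about $2\times10^{-5}$. The lower bounds use the linear kernel, and a particular nonlinear kernel may have a smaller price. At the isolated points $c=c_m$ with $m\ge2$, monotonicity in $c$ places the price between orders $\beta^{-1/(m+1)}$ and $\beta^{-1/m}$, and we do not determine it further.

## A Theoretical Proofs and Results

### A.1 Proof of Lemma 1

We use Maurey's sampling argument (Pisier, 1981), without replacement. Minimizing a quadratic shows that
$$v(S)=\min_{w\in\mathbb R^S}\Big\|\phi(z)-\sum_{x\in S}w_x\phi(x)\Big\|^2+\beta\|w\|^2.\tag{3}$$
Let $w$ be the minimizer for $A$, so that $\beta\|w\|^2\le v(A)$. Put $y_x=w_x\phi(x)$ and $Y=\sum_{x\in A} y_x$. For a uniformly random ordering $\sigma$, define
$$Y_i=\frac Ri\sum_{x\in\sigma[i]}y_x,\qquad Q_i=\|\phi(z)-Y_i\|^2+\beta\frac{R^2}{i^2}\sum_{x\in\sigma[i]}w_x^2 .$$
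By (3), $v(\sigma[i])\le Q_i$.

With $\theta=i/R$, the indicators of the events $x\in\sigma[i]$ have mean $\theta$, variance $\theta(1-\theta)$ and pairwise covariance $-\theta(1-\theta)/(R-1)$. Hence $\mathbb EY_i=Y$ and
$$\mathbb E\|Y_i-Y\|^2=\frac{R-i}{i}\cdot\frac{R\sum_x\|y_x\|^2-\|Y\|^2}{R-1}\le2\,\frac{R-i}{i}\|w\|^2 .$$
The second term of $Q_i$ has mean $\beta(R/i)\|w\|^2$. Therefore
$$\mathbb EQ_i\le v(A)+(2+\beta)\frac{R-i}{i}\|w\|^2\le v(A)\Big(1+\rho\frac{R-i}{i}\Big).$$

Expanding $\sum_i a_iQ_i$ gives polynomially many terms, each depending on at most two positions of $\sigma$. Its expectation given an initial part of $\sigma$ is thus computable in polynomial time. Fix the positions one at a time without increasing this conditional expectation. ∎

### A.2 Proof of Lemma 2

Pad each $B_r$ to size $r$. For $r=n,n-1,\dots,2$ and each $1\le i<r$, apply Lemma 1 with one nonzero weight. This gives $T\subset B_r$ of size $i$ with
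$$v(T)\le\Big(1+\rho\frac{r-i}{i}\Big)v(B_r)\le\rho\,\frac ri\,v(B_r).$$
Replace $B_i$ by $T$ if this lowers its error. The set $B_r$ never changes after it is processed, so at the end $v(B_i)\le\rho(r/i)v(B_r)$ for all $1\le i<r$.

Put $B_0=\emptyset$. Let $A_t$ be the best of the sets $B_i$ with $i\le\min(t,n)$, padded to size $\lfloor t\rfloor$. Only (2) needs proof. Suppose $A_s$ comes from $B_r$, where $r\le s$.

- If $r\le t$, then $p_s=p_t$.
- If $t$ is an integer with $1\le t<r$, the inequality above gives (2).
- If $t<1\le r$, then $\mathbf V_{B_r}\preceq(\beta+r)\mathbf I$ and (1) give $p_s\le(1+r/\beta)p_0\le\rho(s/t)p_t$. ∎

### A.3 Proof of Lemma 3

Chrobak et al. (2008) prove that $\mathrm{OB}(U)\le4$ for every finite $U$, and that $\sup_n\mathrm{OB}(\{1,\dots,n\})=4$. Hence $\sup_mc_m=4$. For fixed $|U|$, the function $\mathrm{OB}$ is continuous and scale-invariant.

**Strict increase.** We show by induction that $c_1<\dots<c_m$ and that $c_m$ is attained. For $m=1$ this is clear, with $c_1=1$.

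Let $U$ attain $c_m$, and add a point $0<\eta<\min U/c_m$. A sequence that omits $\eta$ has ratio above $c_m$ against $\eta$. A sequence that includes $\eta$ pays an extra $\eta$ against every threshold in $U$, so its ratio also exceeds $c_m$. There are finitely many sequences, so $c_{m+1}>c_m$.

For attainment, choose $\varepsilon>0$ with $(1+\varepsilon)c_m<c_{m+1}$. Let $|U|=m+1$, and let $u<u'$ be consecutive points of $U$.

- If $u'\le(1+\varepsilon)u$, use a best sequence for $U\setminus\{u\}$.
- If $u\le\varepsilon u'$, concatenate best sequences for $U\cap(0,u]$ and $U\cap[u',\infty)$. The first costs at most $c_mu\le\varepsilon c_mu'$ in total.

In both cases $\mathrm{OB}(U)\le(1+\varepsilon)c_m$. The supremum $c_{m+1}$ can therefore be taken over sets with minimum $1$ and consecutive ratios in $[1+\varepsilon,1/\varepsilon]$. By compactness it is attained.

**Small cases.** We have $\mathrm{OB}(\{1,x\})=\min(x,1+1/x)$, whose maximum is $(1+\sqrt5)/2$.

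For $\{1,2,3\}$, the sequences $(3)$, $(1,3)$, $(2,3)$ and $(1,2,3)$ have ratios $3,2,2,2$, so $c_3\ge2$. For $\{1,x,y\}$ with $1<x<y$, ratio at most $2$ is achieved by $(x,y)$ if $x\le2$, by $(1,x,y)$ if $y\ge1+x$, and by $(1,y)$ otherwise. ∎

### A.4 Proof of Lemma 4

Suppose $z=e_0$ and each example has the form $\delta_xe_0+u_x$ with $u_x\perp e_0$. Let $\mathbf M_S$ be the Gram matrix of the $u_x$. Then $\mathbf K_S=\delta_S\delta_S^\top+\mathbf M_S$, and the Sherman–Morrison formula applied to (1) gives
$$1/v(S)=1+\delta_S^\top(\beta\mathbf I+\mathbf M_S)^{-1}\delta_S.\tag{4}$$
In our bank, $\mathbf M_S$ is block diagonal. On $s$ members of a block, the all-ones vector is an eigenvector with eigenvalue $(1-d)(r-s)/(r-1)$. That block therefore contributes
$$\frac{ds}{\beta+(1-d)(r-s)/(r-1)}.$$
Both claims follow, using $d\le1-d$. ∎

### A.5 Proof of Theorem 1

Put $F=\rho^{1/3}\ge1$, so that $16F^2\le\alpha<23F^2$. Say that a budget $r$ is *served* if the first $r$ entries of the list contain a set $S$ with $p_r\,v(S)\le\alpha$. For the upper bound, we show that every budget is served.

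In the doubling list, the entries through segment $i$ number fewer than $2^{i+1}$. Call this property the *schedule*. If the schedule holds and $i$ is not steep, segment $i$ serves all budgets in $[2^{i+1},2^{i+2})$.

**Steep indices are separated.** Every steep $j$ satisfies $j\ge-2$ and $2^j<n$. Suppose $j$ and $j'$ are steep with $2\le j'-j\le h+2$. Then
$$p_{2^{j'+2}}>\alpha p_{2^{j'}}\ge\alpha p_{2^{j+2}}>\alpha^2p_{2^j}=\rho\,2^{h+4}p_{2^j},$$
which contradicts (2). So every steep index equals $j$ or $j+1$ for some leading $j$, and leading indices differ by at least $h+3$.

It follows that the replaced ranges are disjoint and contain all steep indices. Segment $j-h$ is retained for every leading $j$.

We show below that $R\le6\cdot2^j$. Since $2^{j-h+1}+6\cdot2^j\le2^{j+3}$, each replacement then preserves the schedule for the retained segments. It remains to serve the budgets in $[2t,2^{j+4})$ for each leading $j$, where $t=2^{j-h}$.

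**Locating the rise.** By (2),
$$p_r\le\alpha^2p_t\qquad\text{for all } r\le2^{j+4}.\tag{5}$$
Steepness of $j$ gives $s\le2^{j+2}$. Also $s>2^j$, since otherwise $p_{2^{j+2}}>\alpha p_s>\alpha^2p_t$, contradicting (5).

Budgets in $[2t,s)$ are served by $A_t$. Since $p_R\ge p_s>\alpha p_t$, inequality (5) shows that $A_R$, once complete, serves all remaining budgets in the range.

If $t<1$, the schedule shows that nothing precedes $A_R=A_s$. This set is complete at position $s\le4\cdot2^j$, and we are done.

**Bounding $R$.** Now let $t\ge1$. Fewer than $W$ entries precede $A_R$, and $s/W>2^{h-1}\ge8F$.

Suppose $qW>s/2$. Then $q'=\lfloor s/(2W)\rfloor+1$ satisfies $4F<q'\le q$ and $q'W\le s$. Minimality of $q$ and (2) give
$$2^{4F}<2^{q'}<p_{s+q'W}/p_s\le2\rho=2F^3 .$$
This is impossible, because $2^F\ge\max(2,F)$. Hence $R\le3s/2\le6\cdot2^j$.

**Budgets inside the rise.** Only the budgets $s\le r<R+W$ remain. Each satisfies
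$$R+(1-l)W\le r<R+(2-l)W$$
for some $l\in\{1,\dots,q+1\}$. The first $r$ entries then contain $\sigma[R-lW]$, where $\sigma$ is the chosen ordering of $A_R$. Note that $R-lW\ge s-W\ge7FW$.

By the choice of $q$, the precision more than doubles at each step of length $W$ from $s$ to $R$, and at most doubles at the next step. Thus $p_r\le2^{2-l}p_R$. Lemma 1 now gives
$$
\begin{aligned}
p_r\,v(\sigma[R-lW])&\le p_R\sum_{i=1}^{q+1}2^{2-i}\,v(\sigma[R-iW])\\
&\le\sum_{i\ge1}2^{2-i}\Big(1+\frac{\rho\, i}{7F}\Big)=4+\frac87F^2\le\alpha .
\end{aligned}
$$
All budgets are therefore served. The algorithm needs only $O(\log n)$ nonempty segments, each of size $O(n)$, so it runs in polynomial time.

**Lower bound.** Put $u=\beta^{-1/3}\ge1$. Take a small block of size $2$ and weight $1/(2u)$, and a large block of size $N=\lceil u\rceil+2$ and weight $1/2$. By Lemma 4,
$$1/v_2^*\ge u^2,\qquad 1/v_N^*\ge(u+2)u^3/2 .$$

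Suppose $\pi[2]$ is not the small block. Its precision is then at most $\max\{3,\,1+2(N-1)/(N-2)\}\le5$, so the ratio at budget $2$ is at least $u^2/5$.

Otherwise $\pi[N]$ contains exactly $N-2$ members of the large block, and
$$\frac1{v(\pi[N])}\le1+u^2+\frac{(N-2)(N-1)}2\le\frac{3u^2+3u+4}{2}\le\frac52\,u(u+2).$$
The ratio at budget $N$ is then at least $u^2/5$. ∎

### A.6 Proof of Theorem 2

**Upper bound.** In this proof set $\alpha=(\rho G^{m+1})^{1/m}$. Say that a budget $r$ is *served* if the first $\lfloor cr\rfloor$ entries contain some $A_s$ with $p_r\le\alpha p_s$. We extend the list in phases, maintaining a number $t\in\{G^i:i\in\mathbb Z\}$ such that:

1. the list contains $A_t$ and has length at most $5t$;
2. $p_{Gt}\le\alpha p_t$;
3. every budget $r\le Gt$ is served.

These conditions hold for the empty list with $t=G^{-2}$.

For $s\ge t$, let the *level* $\ell(s)$ be the least integer $i\ge0$ with $p_s\le\alpha^{i+1}p_t$. The level is nondecreasing and jumps only at integers. Since $\alpha^{\ell(s)}p_t\le p_s\le\alpha^{\ell(s)+1}p_t$,
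$$\ell(r)\le\ell(s)\quad\Longrightarrow\quad p_r\le\alpha p_s.\tag{6}$$

Condition 2 gives $\ell(Gt)=0$, and (2) gives $\ell(G^{m+1}t)\le m-1$. So two consecutive terms among the $m+1$ levels $\ell(Gt),\dots,\ell(G^{m+1}t)$ coincide. Choose $t'\in\{Gt,\dots,G^mt\}$ with $\ell(t')=\ell(Gt')$. By (6), condition 2 holds for $t'$.

Let $U$ be the set of jump points of $\ell$ in $(Gt,t']$, so that $|U|\le m-1$. If $U$ is nonempty, take a bidding sequence for $U$ with ratio at most $c_{m-1}$, and append $A_u$ for each of its terms $u$ in order. In either case, finish the phase by appending $A_{t'}$.

The choice of $G$ gives
$$5t\le(c-c_{m-1})\,Gt.\tag{7}$$
The new length is at most $5t+c_{m-1}t'+t'\le(c+1)t'\le5t'$, which is condition 1 for $t'$.

For condition 3, consider a budget $r\in(Gt,Gt']$.

- If $\ell(r)=0$, then $A_t$ serves it, because $5t\le Gt<r$.
- Otherwise $\ell(r)=\ell(u)$ for some $u\in U$ with $u\le r$, because $\ell$ has no jump in $(t',Gt']$. Let $u'$ be the first bid with $u'\ge u$. By (7), $A_{u'}$ is complete by position $5t+c_{m-1}u\le cr$. By (6), it serves $r$.

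We stop once $Gt\ge n$. For fixed $c$ there are $O(\log n)$ phases, and each examines at most $2^{m-1}$ bidding sequences.

**Lower bound.** Since $c<c_m$, continuity and scaling give integers $2\le r_1<\dots<r_m$, depending only on $c$, with $\mathrm{OB}(\{r_1,\dots,r_m\})>c$. Let block $j$ have size $r_j$ and weight $\beta^{1-j/m}/r_j\le1/2$. By Lemma 4, it contributes $\beta^{-j/m}$ when complete and at most $r_j^2$ otherwise. In particular, $1/v^*_{r_j}\ge\beta^{-j/m}$.

Fix a ranking $\pi$. List the blocks in order of completion, keeping only those larger than every block completed earlier. Their sizes form a bidding sequence, so against some threshold $r_j$ this sequence pays more than $cr_j$.

The blocks are disjoint, so this payment is at most the first position at which a block of index at least $j$ is complete. Hence $\pi[cr_j]$ contains no complete block of index at least $j$, and
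$$\frac1{v(\pi[cr_j])}\le1+(j-1)\beta^{-(j-1)/m}+\sum_ir_i^2\le\Big(m+\sum_ir_i^2\Big)\beta^{-(j-1)/m}.$$
This proves the lower bound with $\kappa_c=1/(m+\sum_ir_i^2)$.

**Slack at least four.** This case is the doubling argument of Chrobak et al. (2008). For a budget $r$, choose $j$ with $r\le2^j<2r$. The doubling list completes $A_{2^j}$ before position $4r$, and $p_{2^j}\ge p_r$. ∎

### A.7 Proof of Proposition 1

Use the linear kernel with $z=e_0$, and let $N=\lfloor2c\rfloor$. The bank consists of $N$ decoys $(e_0+e_i)/\sqrt2$, for $1\le i\le N$, and the pair $x^\pm=(e_0\pm e_{N+1})/2$.

Suppose $S$ consists of fewer than $N$ decoys, and let $y$ be an unused decoy. An orthogonal map fixing $z$ and every element of $S$ sends $y$ to $\sqrt2\,x^\pm$. Hence
$$k_S(z,x^\pm)^2=\tfrac12k_S(z,y)^2,\qquad k_S(x^\pm,x^\pm)=\tfrac12k_S(y,y).$$
Also $k_S(z,y)=v(S)/\sqrt2>0$. So $y$ has strictly higher relevance and higher diversity than $x^\pm$, and KITE selects all the decoys first.

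By (4), the decoys have precision $1+N/(1+2\beta)\le1+2c$, while the pair has precision $1+1/(2\beta)$. Dividing gives the claim. ∎
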